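# On the Hölder calmness of inequality systems and their equality subsystems

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 90C31, 49J53.

*Key words and phrases.* Hölder calmness, error bound, equality subsystem, normal cone mapping.

**Abstract**

Henrion, Outrata and Surowiec showed that calmness passes from the equality subsystems of a $C^2$ constraint system to all mixed systems of equations and inequalities formed from the same functions, and to the associated complementarity mapping. We determine how far this principle extends to Hölder calmness. If all equality subsystems are calm of order $q\in[1/2,1]$, the order is preserved. If $q<1/2$, a system with at least one equation and $k$ inequalities is calm of order $q(2q)^k$. For every rational $q<1/2$ and every $k\ge1$ we construct polynomial constraints, with positively linearly independent gradients, for which this is the exact order. A pure system of $m$ inequalities is calm of order $q(2q)^{m-1}$ when $q<1/2$, and this cannot be improved for $C^2$ data. An exponential loss occurs already for quadratic functions.

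## 1 Introduction

Estimates for the co-derivative of the normal cone mapping to an inequality system $F(x)\le0$ often rest on the calmness of a complementarity mapping in primal and dual variables [10]. Henrion, Outrata and Surowiec [3] found a purely primal sufficient condition: all subsystems of the equation $F(x)=0$ should be calm. Their argument is a transfer principle of independent interest, since it reduces error bounds for inequalities and complementarity conditions to error bounds for equations. Degenerate equations, however, usually satisfy only a Hölder estimate. Such estimates still yield exact penalties for equilibrium constraints [8], so one would like to know which order of calmness is transferred.

General criteria for Hölder calmness can be found in [5], [6], and exponents for polynomial systems in terms of their degree and size in [7]. The order $1/2$ is known for 2-regular equations (Izmailov and Solodov [4]) and for one quadratic equation on a polytope (Luo and Sturm [9]). The latter result is the closest precursor of our positive statement, because there the inequalities do not lower the order of the equation. Exponentially small orders are familiar from chains such as $x_1^2\le0$, $x_{i+1}^2\le x_i$ (cf. [11], [12]). In these chains the equality system is already as bad as the inequality system, so they exhibit no loss in passing from one to the other. We are not aware of an earlier Hölder version of the transfer principle or of a lower bound for its loss.

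The aim of this paper is to show that the principle holds down to the order $1/2$ and no further, and to find the exact loss below this threshold. The first part proves that each inequality costs at most a factor $\min\{1,2q\}$ in the order. The second and main part shows that, for rational $q<1/2$, polynomial systems can incur this factor once for every inequality, although all their equality subsystems have order $q$. Thus neither additional smoothness nor the Mangasarian-Fromovitz Constraint Qualification moves the threshold. The polynomial examples use a number of equations that grows linearly with the number of inequalities. A final construction, with $C^2$ data, proves optimality for any prescribed number of equations, including none.

## 2 Some concepts and notation concerning calmness

Let $q\in(0,1]$. A multifunction $Z$ between Euclidean spaces is *calm of order $q$* at $(\bar y,\bar x)\in\operatorname{gph}Z$ if, for some $L>0$,

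$$d(x,Z(\bar y))\le L\|y-\bar y\|^q\quad\text{for all }(y,x)\in\operatorname{gph}Z\text{ near }(\bar y,\bar x).$$

For $q=1$ this is ordinary calmness.

Throughout, $F:\mathbb R^n\to\mathbb R^m$ is twice continuously differentiable and $F(\bar x)=0$. As in [3], we put, for $I\subseteq\{1,\dots,m\}$,

$$\begin{aligned}
\tilde H_I(\alpha)&:=\{x\mid F_i(x)=\alpha_i\ (i\in I)\},\\
H_I(\alpha)&:=\{x\mid F_i(x)=\alpha_i\ (i\in I),\ F_i(x)\le0\ (i\notin I)\},\\
\bar H_I(\alpha)&:=\{x\mid F_i(x)=\alpha_i\ (i\in I),\ F_i(x)\le\alpha_i\ (i\notin I)\},\\
M(\vartheta)&:=\{(x,\lambda)\mid (F(x),\lambda)+\vartheta\in\operatorname{gph}N_{\mathbb R^m_-}\}.
\end{aligned}$$

We write $a\lesssim b$ if $a\le Cb$ near the reference point, with a constant $C$ independent of the point considered. By continuity of $F$, calmness of order $q$ of $\bar H_I$ at $(0,\bar x)$ is equivalent to

$$d(x,\bar H_I(0))\lesssim r_I(x)^q,\qquad r_I(x):=\max\{|F_i(x)|\ (i\in I),\ [F_i(x)]_+\ (i\notin I)\}.$$

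We call $r_I(x)$ the *residual*. In the same way, all $\tilde H_I$ are calm of order $q$ at $(0,\bar x)$ if and only if

$$d(x,\tilde H_I(0))\lesssim\max_{i\in I}|F_i(x)|^q\qquad\forall\,\emptyset\ne I\subseteq\{1,\dots,m\}.\tag{$E_q$}$$

By Propositions 3.1 and 3.2 of [3], condition $(E_1)$ implies calmness of all $H_I$ and $\bar H_I$ at $(0,\bar x)$, and of $M$ at $(0,\bar x,\bar\lambda)$ for all $\bar\lambda\ge0$.

The Mangasarian-Fromovitz Constraint Qualification (MFCQ) always refers to $C:=\{x\mid F(x)\le0\}$. It means that the gradients $\nabla F_i(\bar x)$ are positively linearly independent. Under MFCQ and $(E_1)$, Theorem 3.4 of [3] gives an upper estimate of the Mordukhovich co-derivative $D^*N_C$. For $\bar v\in N_C(\bar x)$, this estimate implies

$$D^*N_C(\bar x,\bar v)(0)\subseteq\operatorname{span}\{\nabla F_1(\bar x),\dots,\nabla F_m(\bar x)\}.\tag{1}$$

Finally, we shall often use that

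$$|a-b|\le\sqrt{|a^2-b^2|}\quad\text{whenever }ab\ge0.\tag{2}$$

## 3 On the order of calmness of inequality systems

### 3.1 General constraint systems – a transfer theorem

For $k=0,1,\dots$ define

$$\rho_k(q):=q\,\big(\min\{1,2q\}\big)^k.$$

The next theorem contains the two cited propositions of [3] as the case $q=1$. Its proof uses the familiar active set device of following a segment until a new inequality becomes active. The passage to $M$ is adapted from [3].

**Theorem 3.1.** *Assume $(E_q)$. Let $I\subseteq\{1,\dots,m\}$ and $k:=m-\max\{1,\#I\}$. Then $\bar H_I$ and $H_I$ are calm of order $\rho_k(q)$ at $(0,\bar x)$. Moreover, $M$ is calm of order $\rho_k(q)$ at $(0,\bar x,\bar\lambda)$ for every $\bar\lambda\ge0$ with $\{i\mid\bar\lambda_i>0\}=I$.*

*Proof.* Put $\kappa:=\min\{1,2q\}$. Let $x$ be close to $\bar x$, with $\varepsilon:=r_I(x)\in(0,1]$. Set

$$x_0:=x,\qquad J_0:=I\cup\{i\mid F_i(x)\ge0\}.$$

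Since $\varepsilon>0$, we have $\#J_0\ge\max\{1,\#I\}$. We construct points $x_s$ and sets $J_s\supseteq J_0$ with $\#J_s=\#J_0+s$ such that

$$|F_i(x_s)|\lesssim\varepsilon^{\kappa^s}\ \ (i\in J_s),\qquad F_i(x_s)\le0\ \ (i\notin J_s),\qquad\|x_s-x\|\lesssim\varepsilon^{q\kappa^s}.\tag{3}$$

Necessarily $s\le k$. In particular, all points remain close to $\bar x$. Relation (3) holds for $s=0$.

Given $x_s$ and $J_s$, let $z$ be a point of $\tilde H_{J_s}(0)$ nearest to $x_s$. By $(E_q)$,

$$\|z-x_s\|\lesssim\varepsilon^{q\kappa^s}.$$

If $F_i(z)\le0$ for all $i\notin J_s$, we stop. In this case $z\in\bar H_I(0)$ and $\|z-x\|\lesssim\varepsilon^{q\kappa^k}$, as required.

Otherwise, $\max_{i\notin J_s}F_i$ is nonpositive at $x_s$ and positive at $z$. Hence it vanishes at some point $x_{s+1}$ of the segment $[x_s,z]$. We obtain $J_{s+1}$ by adding to $J_s$ an index that attains this maximum. For $i\in J_s$ we have $F_i(z)=0$, and the error estimate for linear interpolation gives

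$$|F_i(x_{s+1})|\lesssim|F_i(x_s)|+\|z-x_s\|^2\lesssim\varepsilon^{\kappa^s}+\varepsilon^{2q\kappa^s}\lesssim\varepsilon^{\kappa^{s+1}}.\tag{4}$$

Thus (3) holds for $s+1$. The construction stops at the latest when $J_s=\{1,\dots,m\}$. This proves the assertion for $\bar H_I$, and hence for its restriction $H_I$.

Now let $(x,\lambda)\in M(\vartheta_1,\vartheta_2)$ be close to $(\bar x,\bar\lambda)$, with $\vartheta$ small. Then $\mu:=\lambda+\vartheta_2\ge0$, and $J:=\{i\mid\mu_i>0\}$ contains $I$. Complementarity yields $r_J(x)\le\|\vartheta_1\|$. By the first part there is $z\in\bar H_J(0)$ with $\|z-x\|\lesssim\|\vartheta_1\|^{\rho_k(q)}$. Since $(z,\mu)\in M(0)$ and $\|\mu-\lambda\|=\|\vartheta_2\|$, the last assertion follows. □

The new case of main interest without loss is $q=1/2$. At an isolated solution, this is the best order available to an equation whose Jacobian has a nontrivial kernel ([1], Proposition 1). It leads to a second order counterpart of the full rank constraint qualification of [3].

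Let $G$ be a $C^2$ mapping with $G(\bar x)=0$, and let $\Pi$ be the orthogonal projection onto $(\operatorname{Im}\nabla G(\bar x))^\perp$. The mapping $G$ is *2-regular* at $\bar x$ if

$$\xi\mapsto\nabla G(\bar x)\xi+\Pi\nabla^2G(\bar x)(h,\xi)$$

is surjective for every $h\ne0$ with $\nabla G(\bar x)h=0$ and $\Pi\nabla^2G(\bar x)(h,h)=0$. In that case $d(x,G^{-1}(0))\lesssim\|G(x)\|^{1/2}$ ([4], Theorem 4 and Remark 7). Theorem 3.1 therefore gives:

**Corollary 3.1.** *If $(F_i)_{i\in I}$ is 2-regular at $\bar x$ for every $I\ne\emptyset$, then all $\bar H_I$ are calm of order $1/2$ at $(0,\bar x)$, and so is $M$ at $(0,\bar x,\bar\lambda)$ for every $\bar\lambda\ge0$.*

The co-derivative estimate itself does not extend to the order $1/2$. This is shown by a quadratic variant of Example 1 of Gfrerer and Outrata [2].

**Example 3.1.** Let $F(x):=(x_3,\ x_3+x_1x_2)$, $\bar x:=0$ and $\bar v:=(0,0,1)$. Both MFCQ and the assumption of Corollary 3.1 hold. At $(t,0,0)$ with $t\ne0$, the active gradients $(0,0,1)$ and $(0,t,1)$ are linearly independent. The exact formula for regular systems ([3], Theorem 3.1) then gives equality in (1) at that point:

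$$D^*N_C((t,0,0),\bar v)(0)=\{0\}\times\mathbb R^2.$$

Letting $t\to0$, we obtain $(0,1,0)\in D^*N_C(0,\bar v)(0)$. Hence (1) fails at $\bar x$.

### 3.2 Orders below 1/2 – polynomial systems

We now show that the loss in (4) can occur at every step. The examples are chains in which each link can be released cheaply by changing the sign of one variable. The inequalities forbid these sign changes. An equality subsystem either permits the sign change or fixes the variable at zero, which also interrupts the chain.

In this subsection $k\ge1$, the reference point is the origin, and $y_0$ denotes the constant $0$.

**Example 3.2 (cubic functions).** In the variables $y_1,\dots,y_{k+1},w_0,\dots,w_k$, let

$$P_\ell:=w_\ell^2-y_\ell^2+y_{\ell+1}^3\quad(0\le\ell\le k),\qquad G_\ell:=-y_\ell\quad(1\le\ell\le k).$$

*These functions satisfy $(E_{1/3})$, but the system $P=0$, $G\le0$ is not calm of any order greater than $\rho_k(1/3)=\frac13(\frac23)^k$.*

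Indeed, $P\le0$ and $G\le0$ imply successively $y_1=0,\dots,y_k=0$ and $y_{k+1}\le0$. For $t>0$ consider the point given by

$$w=0,\qquad y_{k+1}=t,\qquad y_\ell=y_{\ell+1}^{3/2}\quad(1\le\ell\le k).$$

Its distance to the solution set is at least $t$. It violates only the constraint $P_0=0$, by the amount $t^{3(3/2)^k}$. This proves the second claim.

To verify $(E_{1/3})$, take a subsystem $P_\ell=0$ $(\ell\in\mathcal P)$, $G_\ell=0$ $(\ell\in\mathcal G)$, and adjoin the index $0$ to $\mathcal G$. Consider a point near the origin with residual at most $\varepsilon$, where $\varepsilon>0$ is small. Put

$$y_\ell':=0\quad(\ell\in\mathcal G),\qquad|y_\ell'|:=\sqrt{y_\ell^2+2\varepsilon}\quad(\ell\notin\mathcal G).\tag{5}$$

In the second case, let $y'_\ell$ be positive if $y_\ell>2\varepsilon^{1/3}$ and negative otherwise. Write $b_\ell:=y_\ell^3$ and $b_\ell':=y_\ell'^3$. Near the origin, $\big||b_\ell'|-|b_\ell|\big|\le\varepsilon$. Consequently $|y_\ell'-y_\ell|\lesssim\varepsilon^{1/3}$, $|b_\ell'-b_\ell|\lesssim\varepsilon$, and

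$$b'_\ell\le0\qquad\text{or}\qquad\big(b_\ell>8\varepsilon\ \text{ and }\ b_\ell'\le b_\ell+\varepsilon\big).\tag{6}$$

We claim that $b_{\ell+1}'\le y_\ell'^2$ for $\ell\in\mathcal P$. This is clear if $b'_{\ell+1}\le0$. Otherwise $y_\ell^2\ge b_{\ell+1}-\varepsilon>7\varepsilon>\varepsilon^2$, so that $\ell\notin\mathcal G$ and

$$b_{\ell+1}'\le b_{\ell+1}+\varepsilon\le y_\ell^2+2\varepsilon=y_\ell'^2.$$

For $\ell\in\mathcal P$ we may therefore define $w_\ell'$ by $w_\ell'^2=y_\ell'^2-b_{\ell+1}'$ and $w_\ell'w_\ell\ge0$. The other $w_\ell$ are kept. The new point solves the subsystem, and (2) gives $|w'_\ell-w_\ell|\lesssim\varepsilon^{1/2}$.

**Example 3.3 (quadratic functions).** Add variables $z_1,\dots,z_{k+1}$, keep the $G_\ell$, and let

$$P_\ell:=w_\ell^2-y_\ell^2+y_{\ell+1}z_{\ell+1}\quad(0\le\ell\le k),\qquad Q_\ell:=y_\ell^2-z_\ell\quad(1\le\ell\le k+1).$$

*These functions satisfy $(E_{1/5})$, but the system $P=0$, $Q=0$, $G\le0$ is not calm of any order greater than $\frac13(\frac23)^k$.*

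The second claim follows as before, with $z_\ell=y_\ell^2$. For the first, we may assume that the selected equations $Q_\ell=0$ hold exactly, because correcting $z_\ell$ moves it by at most $\varepsilon$ and at most doubles the residual. For these indices choose $y_\ell'$ as in Example 3.2 and put $z_\ell':=y_\ell'^2$. For the remaining indices use (5) and proceed as follows.

- If $\ell\in\mathcal G$ or $|y_\ell|\le\varepsilon^{2/5}$, put $z_\ell':=z_\ell$ and choose the sign of $y_\ell'$ so that $y_\ell'z_\ell\le0$.
- Otherwise keep the sign of $y_\ell$. Put $z_\ell':=0$ if $|y_\ell z_\ell|\le8\varepsilon$, and $z_\ell':=z_\ell y_\ell/y_\ell'$ if not. The change in $z_\ell$ is at most $8\varepsilon^{3/5}$ in the first case and at most $|z_\ell|\varepsilon/y_\ell^2\le\varepsilon^{1/5}$ in the second.

With $b_\ell:=y_\ell z_\ell$ and $b_\ell':=y_\ell'z_\ell'$, relation (6) holds again. Moreover, $|y_\ell'-y_\ell|\lesssim\varepsilon^{1/3}$ and $|b_\ell'-b_\ell|\lesssim\varepsilon^{2/5}$. Hence $w'$ can be defined as before, and $\|w'-w\|\lesssim\varepsilon^{1/5}$.

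Example 3.2 leaves open whether the threshold for smooth data might be $1/3$ instead of $1/2$. To decide this, we need a polynomial substitute for $y^N$ when $N$ is only slightly larger than $2$. We use a parabola whose width and height are powers of an additional variable.

Let $q\in(0,1/2)$ be rational and $N:=1/q$. Choose even positive integers $a_0,\dots,a_{k+1}$ with $a_{\ell-1}=\frac N2a_\ell$. For a real variable $t$, put $d_\ell:=t^{a_\ell}$. For $1\le\ell\le k+1$, put

$$\eta_\ell:=t^{2(a_{\ell-1}-a_\ell)}=d_\ell^{N-2},\qquad\varphi_\ell(y):=\eta_\ell\,y\,(2d_\ell-y)=d_{\ell-1}^2-\eta_\ell(y-d_\ell)^2.$$

In the variables $x=(t,y_1,\dots,y_{k+1},w_0,\dots,w_k,u_1,\dots,u_k)$, consider the polynomials

$$\begin{aligned}
P_\ell&:=w_\ell^2-y_\ell^2+\varphi_{\ell+1}(y_{\ell+1})&&(0\le\ell\le k),\\
B_\ell&:=u_\ell^2+y_\ell^2-d_\ell^2&&(1\le\ell\le k),\\
G_\ell&:=-y_\ell&&(1\le\ell\le k).
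\end{aligned}\tag{7}$$

They satisfy $(E_q)$. This is the technical core of the construction, and it is proved in the appendix (Lemma 3.1).

**Theorem 3.2.** *Let $q\in(0,1/2)$ be rational and $k\ge1$. There exist a polynomial mapping $F:\mathbb R^{5k+4}\to\mathbb R^{5k+2}$ with $F(0)=0$, an index set $I$ omitting exactly $k$ indices, and a vector $\bar\lambda\ge0$ with support $I$, such that:*

1. *MFCQ and $(E_q)$ hold at $\bar x=0$;*
2. *$H_I$ and $\bar H_I$ at $(0,\bar x)$, and $M$ at $(0,\bar x,\bar\lambda)$, are calm of order $q(2q)^k$ and of no greater order.*

*Proof.* We first examine (7). Put $S:=\{x\mid P\le0,\ B\le0,\ G\le0\}$. At a point of $S$ with $t\ne0$ we have $0\le y_\ell\le d_\ell$ for $1\le\ell\le k$. The function $\varphi_\ell$ is positive on $(0,2d_\ell)$. Hence the inequalities $P_0\le0,\dots,P_k\le0$ imply successively

$$y_1=0,\quad\dots,\quad y_k=0,\quad y_{k+1}\notin(0,2d_{k+1}).$$

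Therefore the locally Lipschitz function $\psi(x):=d_{k+1}-|y_{k+1}-d_{k+1}|$ is nonpositive on $S$. (For $t=0$ this is obvious.)

For $t>0$, let $x(t)$ be given by $w=0$, $u=0$ and $y_\ell=d_\ell$ $(1\le\ell\le k+1)$. At this point $G\le0$, $B=0$, $P_1=\dots=P_k=0$ and $P_0=d_0^2$. Since $\psi(x(t))=d_{k+1}$ and $a_{k+1}/(2a_0)=q(2q)^k$, there is $\gamma>0$ such that, for small $t>0$,

$$d(x(t),S)\ge\gamma\,d_{k+1}=\gamma\,(d_0^2)^{q(2q)^k}.\tag{8}$$

Next we arrange MFCQ. Denote the functions $P_\ell,B_\ell$ by $f_1,\dots,f_{2k+1}$, and introduce variables $s_1,\dots,s_{2k+1}$. Let $F(x,s)$ have the components

$$s_j,\qquad s_j+f_j(x)\qquad(1\le j\le2k+1),\qquad G_\ell(x)\qquad(1\le\ell\le k).$$

Let $I$ index the first two groups. Take a direction with all $y$-components equal to $1$ and all $s$-components sufficiently negative. Every component of $F$ has a negative derivative at the origin in this direction, so MFCQ holds.

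To verify $(E_q)$ for $F$, consider an equality subsystem and a point $(x,s)$ with residual $\varepsilon$. If both $s_j$ and $s_j+f_j$ are selected, then $|f_j(x)|\le2\varepsilon$. By Lemma 3.1, these $f_j$ and the selected $G_\ell$ have a common zero $x'$ with $\|x'-x\|\lesssim\varepsilon^q$. Define

$$s_j':=\begin{cases}0&\text{if the component }s_j\text{ is selected},\\-f_j(x')&\text{if only }s_j+f_j\text{ is selected},\\s_j&\text{if neither is selected}.\end{cases}$$

Then $(x',s')$ solves the subsystem, and $|s_j'-s_j|\le\varepsilon+|f_j(x')-f_j(x)|\lesssim\varepsilon^q$. This proves 1.

Calmness of order $q(2q)^k$ now follows from Theorem 3.1. On the other hand, $(x(t),0)\in H_I(\alpha(t))$ for a vector $\alpha(t)$ of norm $d_0^2$, while

$$H_I(0)=\bar H_I(0)\subseteq S\times\{0\}.$$

By (8), neither $H_I$ nor $\bar H_I$ is calm of a greater order.

Finally, let $\bar\lambda_i:=1$ for $i\in I$ and $\bar\lambda_i:=0$ otherwise. Extend $\alpha(t)$ by zeros outside $I$. Then $((x(t),0),\bar\lambda)\in M(-\alpha(t),0)$. A point of $M(0)$ at distance less than $1$ from this point has positive multipliers on $I$, so its primal part lies in $H_I(0)$. Hence (8) excludes a greater order for $M$ as well. □

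The passage from $(f,G)$ to $F$ does not raise the degree. It applies equally to Examples 3.2 and 3.3, so these can also be made to satisfy MFCQ. For irrational $q<1/2$, apply Theorem 3.2 to rational numbers $q'\downarrow q$. Since $(E_{q'})$ implies $(E_q)$, no order greater than $q(2q)^k$ is valid for all polynomial systems in this case either.

### 3.3 Orders below 1/2 – a prescribed number of equations

In the class of $C^2$ data, which is the setting of [3], a single nonlinear function can produce the whole loss.

**Theorem 3.3.** *Let $q\in(0,1/2)$, $m\ge1$, $I\subseteq\{1,\dots,m\}$ and $k:=m-\max\{1,\#I\}$. For every $\rho\in(q(2q)^k,1]$ there is a $C^2$ mapping $F:\mathbb R^{k+1}\to\mathbb R^m$ with $F(0)=0$ which satisfies $(E_q)$ at $0$ and for which $\bar H_I$ is not calm of order $\rho$ at $(0,0)$.*

*Proof.* Put $N:=1/q$ and choose $p\in(1,N/2)$ with $qp^{-k}<\rho$. Define

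$$h(a,b):=a^N\big[1-b^2/a^{2p}\big]_+^N\quad(a>0),\qquad h(a,b):=0\quad(a\le0).$$

The function $s\mapsto[1-s^2]_+^N$ is $C^2$ with compact support. Hence, for $0<a\le1$, the partial derivatives of $h$ of order $j\le2$ are bounded by a constant times $a^{N-jp}$, uniformly in $b$. Since $N>2p$, it follows that $h$ is $C^2$ on $\mathbb R^2$.

With $y_0:=0$, put

$$f(y):=\sum_{\ell=0}^kh(y_{\ell+1},y_\ell).$$

Then $f\ge0$, and $f(y)=0$ if and only if $[y_{\ell+1}]_+^p\le|y_\ell|$ for all $\ell$. Let $F$ consist of $-y_1,\dots,-y_k$ and of $\max\{1,\#I\}$ copies of $f$. If $I\ne\emptyset$, the copies occupy the positions in $I$. In all cases

$$\bar H_I(0)=\{y\mid y_1=\dots=y_k=0,\ y_{k+1}\le0\}.$$

The point with $y_{k+1}=t>0$ and $y_\ell=y_{\ell+1}^p$ $(1\le\ell\le k)$ has distance at least $t$ from this set, and its residual is $t^{Np^k}$. Thus $\bar H_I$ is not calm of order $\rho$.

It remains to verify $(E_q)$. Subsystems without $f$ are linear, so consider a subsystem $f=0$, $y_\ell=0$ $(\ell\in\mathcal G)$, with $0$ adjoined to $\mathcal G$. Let $y$ be near the origin with residual $\varepsilon>0$, and put $\delta:=\varepsilon^q$. Define $y_\ell':=0$ for $\ell\in\mathcal G$. For the other indices let $|y_\ell'|:=|y_\ell|+2\delta$, with $y_\ell'$ positive exactly if $y_\ell>2\delta$. Then $|y_\ell'-y_\ell|\le6\delta$.

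Suppose that $y_{\ell+1}'>0$, so that $a:=y_{\ell+1}>2\delta$. From $h(a,y_\ell)\le\delta^N$ we get $y_\ell^2\ge a^{2p}(1-\delta/a)$, and therefore

$$|y_\ell|\ge a^p(1-\delta/a)\ge\max\{a^p-\delta,\ a^p/2\}.$$

In particular $|y_\ell|>\delta^p\ge\varepsilon$, so $\ell\notin\mathcal G$. Since $p>1$, we have near the origin

$$(y_{\ell+1}')^p=(a+2\delta)^p\le a^p+\delta\le|y_\ell|+2\delta=|y_\ell'|.$$

Thus $f(y')=0$, and $y'$ solves the subsystem. □

**Remark 3.1.** For $\#I\le1$ and $m\ge2$, Theorem 3.3 does not extend to $C^3$ data. To see this, suppose that $J_0=\{i\}$ in the proof of Theorem 3.1. Let $z$ be a zero of $F_i$ nearest to $x$, and $\delta:=\|z-x\|$. The function $g(\tau):=F_i(x+\tau(z-x))$ does not change sign on $[-1,1]$. Since $|g(0)|\le\varepsilon$ and $g(1)=0$, Taylor's formula gives a number $c$ with

$$g(\tau)=c\,\tau(1-\tau)+O(\varepsilon+\delta^3)\qquad(|\tau|\le1).$$

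Comparing the signs at $\tau=1/2$ and $\tau=-1$ shows that $|c|\lesssim\varepsilon+\delta^3$. The first step therefore costs only the factor $\min\{1,3q\}$. For $q<1/2$, the resulting order is $q\min\{1,3q\}(2q)^{m-2}$.

The loss for pure inequality systems remains exponential for polynomials, because (8) shows that the $3k+1$ inequalities defining $S$ are not calm of any order greater than $q(2q)^k$. We have not determined the best order, as a function of $m$, for polynomial systems without equations.

## Appendix

**Lemma 3.1.** *The polynomials (7) satisfy $(E_q)$ at the origin.*

*Proof.* Consider the subsystem

$$P_\ell=0\ \ (\ell\in\mathcal P),\qquad B_\ell=0\ \ (\ell\in\mathcal B),\qquad G_\ell=0\ \ (\ell\in\mathcal G),$$

and adjoin $0$ to $\mathcal G$. Let $x$ be a point near the origin with residual $\varepsilon\in(0,1]$, and put $\delta:=\varepsilon^{1/N}$. Note that $\varepsilon\le\delta^2$. We shall find a solution at distance $\lesssim\delta$ from $x$, keeping $t$ fixed. All constants will be independent of $t$. By continuity of both sides of $(E_q)$, we may therefore assume $t\ne0$. We may also assume $|t|<1$ and $\eta_\ell\le1/4$ for all $\ell$.

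Put $c_0:=0$ and $c_\ell:=\eta_\ell d_\ell=d_\ell^{N-1}$ for $\ell\ge1$. Then $c_0\le c_1\le\dots\le c_{k+1}$. The definition of $\varphi_\ell$ gives

$$\varphi_\ell(y)>0\iff0<y<2d_\ell,\qquad\varphi_\ell\le d_{\ell-1}^2,\tag{9}$$

$$\varphi_\ell(y)\ge c_\ell\,y\ge y^N\qquad(0\le y\le d_\ell),\tag{10}$$

$$\varphi_\ell(y')-\varphi_\ell(y)=2c_\ell(y'-y)-\eta_\ell(y'^2-y^2).\tag{11}$$

Call a replacement of $y_\ell$ by $y_\ell'$ *admissible* if

$$|y_\ell'-y_\ell|\lesssim\delta,\qquad|y_\ell'^2-y_\ell^2|\lesssim\delta^2,\qquad|\varphi_\ell(y_\ell')-\varphi_\ell(y_\ell)|\lesssim\varepsilon.$$

Each coordinate will undergo at most three admissible replacements, and $y_\ell$ always denotes its current value. Our goal is to make the *defects*

$$v_\ell:=\varphi_{\ell+1}(y_{\ell+1})-y_\ell^2\qquad(\ell\in\mathcal P)$$

nonpositive. Initially $v_\ell\le\varepsilon$.

*Step 1: the constraints $G_\ell$ and $B_\ell$.* For $\ell\in\mathcal G\setminus\{0\}$, replace $y_\ell$ by $0$. This changes it by at most $\varepsilon$. For $\ell\in\mathcal B\setminus\mathcal G$ with $|y_\ell|>d_\ell$, replace $y_\ell$ by $\pm d_\ell$, keeping the sign. Here $y_\ell^2-d_\ell^2\le\varepsilon$, so the change is at most $\min\{\sqrt\varepsilon,\ \varepsilon/d_\ell\}$.

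By (11), these replacements are admissible, and they change $y_\ell^2$ by at most $\varepsilon$. We now have

$$y_\ell=0\ \ (\ell\in\mathcal G),\qquad|y_\ell|\le d_\ell\ \ (\ell\in\mathcal B),\qquad v_\ell\lesssim\varepsilon\ \ (\ell\in\mathcal P).\tag{12}$$

All further replacements will preserve (12), possibly with a larger constant.

*Step 2: an upward pass.* Go through $\ell=0,\dots,k$ in increasing order. If $\ell\in\mathcal P$, $|y_\ell|\le c_\ell$ and $v:=v_\ell>0$, we modify $y_{\ell+1}$. In describing this, we omit the index $\ell+1$ from $y,d,\eta,c,\varphi$. By (9) we have $0<y<2d$, so $\ell+1\notin\mathcal G$. Moreover, $y_\ell^2\le c^2$ and $2c\le d/2$.

(a) Suppose that $2c<y\le d$. By (10), $\varphi(y)\ge cy>2y_\ell^2$, and hence $\varphi(y)\le2v$. Replace $y$ by $-y$. By (10) and (11),

$$y^N\le2v,\qquad|\varphi(-y)-\varphi(y)|=4cy\le8v.$$

The replacement is therefore admissible. It makes $v_\ell$ negative and leaves $y^2$ unchanged, so (12) is preserved.

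(b) Suppose that $y\le2c$ or $y>d$. Replace $y$ by the solution $y'$ of $\varphi(y')=y_\ell^2$ that lies on the same side of $d$ as $y$. This solution exists because the equation reads $(y'-d)^2=d^2-y_\ell^2/\eta$, and

$$d^2\ge d^2-y_\ell^2/\eta\ge d^2(1-\eta)\ge d^2/4.$$

Since $(y'-d)^2-(y-d)^2=v/\eta$, the number $\Delta:=|y'-y|$ satisfies

$$\Delta\le d,\qquad\Delta\le\frac{2v}{\eta d}=\frac{2v}{d^{N-1}}.$$

As $N>2$, it follows that

$$\Delta^N\le(d\Delta)^{N/2}\le d^{N-1}\Delta\le2v\lesssim\varepsilon.$$

Thus $\Delta\lesssim\delta$ and $|y'^2-y^2|\le4d\Delta\lesssim\delta^2$, while $\varphi$ changes by exactly $v$. The replacement is admissible and makes $v_\ell$ zero.

If $y>d$, then $\ell+1\notin\mathcal B$ by (12), and $y^2$ increases. If $y\le2c$, then $0\le y'<y$, and $y^2$ decreases by at most $2y\Delta\le8v$. In both cases (12) is preserved.

Later replacements in this pass alter neither $y_\ell$ nor $y_{\ell+1}$. At its end we therefore have

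$$v_\ell\le0\quad\text{for all }\ell\in\mathcal P\text{ with }|y_\ell|\le c_\ell.\tag{13}$$

*Step 3: a downward pass.* Go through $\ell=k,\dots,1$ in decreasing order, maintaining (12) and (13). Suppose that $\ell\in\mathcal P$ and $v:=v_\ell>0$. By (13), $|y_\ell|>c_\ell$, and in particular $\ell\notin\mathcal G$. Replace $y_\ell$ by the number $y_\ell'$ of the same sign with

$$y_\ell'^2=y_\ell^2+v=\varphi_{\ell+1}(y_{\ell+1}).$$

By (9), $|y_\ell|<|y_\ell'|\le d_\ell$. Furthermore,

$$|y_\ell'-y_\ell|\le\min\{\sqrt v,\ v/(2c_\ell)\},$$

so $\varphi_\ell(y_\ell)$ changes by at most $2v$ according to (11). The replacement is admissible, preserves (12) and makes $v_\ell$ zero.

It could destroy (13) only at the index $\ell-1$. Suppose, then, that $\ell-1\in\mathcal P$ and $|y_{\ell-1}|\le c_{\ell-1}$. Before the replacement, (13) gave

$$\varphi_\ell(y_\ell)\le c_{\ell-1}^2\le c_\ell^2.$$

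Since $c_\ell<|y_\ell|<d_\ell$, a positive $y_\ell$ would satisfy $\varphi_\ell(y_\ell)>c_\ell^2$ by (10). Hence $y_\ell$ and $y_\ell'$ are negative. Thus $\varphi_\ell(y_\ell')<0$, and $v_{\ell-1}$ remains nonpositive.

Later replacements in this pass do not affect $v_\ell$. At its end, $v_\ell\le0$ for all $\ell\in\mathcal P$ with $\ell\ge1$. If $0\in\mathcal P$, then $v_0\le0$ follows from (13), because $y_0=c_0=0$.

*Step 4: the remaining variables.* With the final values of $y$, define

$$w_\ell'^2:=-v_\ell\quad(\ell\in\mathcal P),\qquad u_\ell'^2:=d_\ell^2-y_\ell^2\quad(\ell\in\mathcal B).$$

The right-hand sides are nonnegative. Choose the signs so that $w_\ell'w_\ell\ge0$ and $u_\ell'u_\ell\ge0$, and keep the other components of $w$ and $u$. The resulting point solves the subsystem.

The original residual was $\varepsilon\le\delta^2$, and all replacements were admissible. Therefore

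$$|w_\ell'^2-w_\ell^2|\lesssim\delta^2,\qquad|u_\ell'^2-u_\ell^2|\lesssim\delta^2.$$

By (2), the solution found has distance $\lesssim\delta=\varepsilon^q$ from $x$. □
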